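\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}

\title{On Repairing the Rockafellar--Wets Example at Random:\\ An Osgood Dichotomy for Proximal Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Jasper and Wang showed that an example of Rockafellar and Wets has a proximal mapping that is multivalued arbitrarily near the origin, and they repaired it by adding a small corner there. We ask whether such a repair can be made without knowing the function. A random perturbation with second differences of order $\omega$ can repair every lsc prox-bounded function if and only if $\int_0^1dr/\omega(r)<\infty$. Behind this is a zero--one law. If the integral converges, almost every function of smoothness $\omega$ has piecewise constant proximal mappings and is nowhere prox-regular. If it diverges, almost every such function has proximal mappings that are multivalued on dense sets.
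\end{abstract}

\section{Introduction}
Prox-regular functions owe much of their usefulness to the local behavior of their proximal mappings; see \cite{PR} and \cite[Chapter 13]{RW}. Our question concerns the following objects.

\begin{definition} (envelope and proximal mapping).
Let $f:\RR^n\to\overline\RR$ be proper and lsc, and let $\lambda>0$. The infimum of $w\mapsto f(w)+\frac1{2\lambda}\|w-x\|^2$ is denoted by $e_\lambda f(x)$, and its set of minimizers by $P_\lambda f(x)$.
\end{definition}

\begin{fact}\label{f:rw}\cite[Proposition 13.37]{RW}.
Let $f$ be prox-bounded, and prox-regular at $\bar x$ for $0$. For every small $\lambda>0$ one has $P_\lambda f(\bar x)=\{\bar x\}$, and near $\bar x$ the mapping $P_\lambda f$ is single-valued and Lipschitz while $e_\lambda f$ has a Lipschitz gradient.
\end{fact}

As a counterexample to the converse, \cite[page 618]{RW} offers
\begin{equation}\label{e:f0}
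f_0(x)=|x|\bigl(1+\sin(1/x)\bigr),\qquad f_0(0)=0.
\end{equation}
Jasper and Wang \cite{JW} discovered that $P_\lambda f_0$ is multivalued at points accumulating at $0$. They also showed that $f_0+\varepsilon|\cdot|$ works: it is not prox-regular at $0$ for $0$, yet its proximal mapping is constant near $0$. A related example for tilt stability is \cite[Example 3.5]{DL}.

This repair puts a corner exactly at the bad point. \emph{Can it be made blindly, by a perturbation that does not depend on the function? If so, how smooth can the perturbation be?} A fixed perturbation $X$ fails on $f_0-X$, so it has to be random. We are therefore also asking which of the two examples is typical, the original or the repaired one. The answer is expressed through second differences, $\Delta_h^2u(x):=u(x+h)+u(x-h)-2u(x)$.

\begin{definition} (gauges).
A gauge is a function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ such that $\omega(r)/r$ is nonincreasing and $\omega(r)/r^\alpha$ is nondecreasing for some $\alpha>0$. The Banach space $\Lambda^\omega$ consists of the continuous $u:\RR^n\to\RR$ with
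\[
\|u\|_\omega:=\sup_x|u(x)|+\sup_{x,\ 0<\|h\|\le1}\frac{|\Delta^2_hu(x)|}{\omega(\|h\|)}<\infty .
\]
\end{definition}

The gauges $r^\alpha$, $0<\alpha<1$, give the H\"older spaces, and $\omega(r)=r$ gives the Zygmund space. With ``almost every'' understood in the sense of prevalence, we prove the following in every dimension.
\begin{enumerate}[(A)]
\item Suppose $\int_0^1dr/\omega(r)<\infty$. There is an arbitrarily small random $X\in\Lambda^\omega$ such that, for every proper, lsc, prox-bounded $f$, the proximal mappings of $f+X$ are almost surely piecewise constant. Almost every function in $\Lambda^\omega$ is a counterexample to the converse of Fact~\ref{f:rw} at each of its local minimizers, and these are dense (Theorem~\ref{t:conv}).
\item Suppose $\int_0^1dr/\omega(r)=\infty$, which is Osgood's condition. For almost every $f\in\Lambda^\omega$, each $P_\lambda f$ is multivalued on a dense set (Theorem~\ref{t:div}). No random perturbation in $\Lambda^\omega$, whatever its distribution, repairs every function (Corollary~\ref{c:norepair}).
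\end{enumerate}
In particular, a blind repair can be H\"older of every order less than one. Unlike the repair in \cite{JW}, it cannot be Lipschitz or convex.

The closest earlier results concern particular processes on the line. The proximal mapping of a Brownian path is piecewise constant \cite{Gro,AvE}. For L\'evy processes, integral tests decide whether local minima are sharp \cite{Vig}, whether the contact set of the Lipschitz minorant is discrete \cite{AbE}, and whether the convex hull is smooth \cite{BGM}. Those proofs use independent increments and the order of the line. In (A) the dimension and the lsc summand are arbitrary, and (B) is an obstruction for all distributions at once. In optimization, generic linear perturbations regularize semialgebraic functions \cite{DIL}; by (B) this does not extend to continuous functions. Prevalent properties of minimizers are studied in \cite[Lemma 3.8]{BDE}, where local extreme values are shown to be distinct, and in \cite{BZ}, where random Haar series are used in ergodic optimization. For metric projections, dense multivaluedness is typical in the different sense of Baire category \cite{Zam}.

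Section~\ref{s:prelim} gathers the tools. In Section~\ref{s:conv} we prove a general counting estimate and derive (A). Section~\ref{s:div} proves (B), using perturbations of very small norm that nevertheless destroy a sharp minimum.

\textbf{Setup and notation:} Terminology is that of \cite{RW}; in particular $\hat\partial$ and $\partial$ are the regular and limiting subdifferentials. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm on $\RR^n$. A rational ball is a closed ball with rational center and positive rational radius. The space $C(\RR^n)$ carries the topology of locally uniform convergence, and $C_b(\RR^n)$ is the Banach space of bounded continuous functions. A gauge $\omega$ is fixed throughout. Constants $C$ depend only on $n$, $\omega$ and fixed cutoff functions; further dependence is shown by a subscript. Put
\[
\kappa(r):=r/\omega(r)\in(0,1].
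\]
Since $\kappa$ is nondecreasing, for every $q\in(0,1)$ we have
\begin{equation}\label{e:sum}
\int_0^1\frac{dr}{\omega(r)}<\infty\iff\sum_{i\ge1}\kappa(q^i)<\infty .
\end{equation}

\section{Definitions and preliminary facts}\label{s:prelim}

\begin{definition} (prox-regularity and prox-boundedness).
A proper lsc function $f$ is prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $\varepsilon>0$ and $\rho\ge0$ such that
\[
f(w)\ge f(x)+\langle v,w-x\rangle-\tfrac\rho2\|w-x\|^2
\]
whenever $v\in\partial f(x)$ and each of $\|w-\bar x\|$, $\|x-\bar x\|$, $\|v-\bar v\|$, $f(x)-f(\bar x)$ is less than $\varepsilon$. It is prox-bounded if $e_\lambda f\not\equiv-\infty$ for some $\lambda>0$, and $\lambda_f$ denotes the supremum of these $\lambda$.
\end{definition}

Adding a bounded function does not change $\lambda_f$.

\begin{fact}\label{f:osc}\cite[Theorem 1.25, Example 5.23]{RW}.
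If $f$ is proper, lsc and prox-bounded and $0<\lambda<\lambda_f$, then $P_\lambda f$ has nonempty values and closed graph, and it maps bounded sets to bounded sets.
\end{fact}

In this setting we call $P_\lambda f$ \emph{piecewise constant} if it maps bounded sets to finite sets. Two given points can both belong to $P_\lambda f(x)$ only for $x$ in a hyperplane. So on each ball such a mapping is single-valued outside finitely many hyperplanes. By Fact~\ref{f:osc}, it is constant near every point at which it is single-valued.

\begin{definition} (prevalence \cite{Chr,HSY}).
A random element of a Banach space $V$ is compactly supported if it takes its values in a compact set. A property holds for almost every $f\in V$ if it holds on a Borel set $\mathcal G$ for which some compactly supported random element $X$ satisfies $\PP(f+X\in\mathcal G)=1$ for all $f\in V$.
\end{definition}

\begin{definition} (Ekeland points).
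For a proper lsc function $g$, a closed ball $Q$ and $R\ge0$, put
\[
E_R(g,Q):=\{x\in Q\mid g(x)<\infty,\ g(x)\le g(w)+R\|w-x\|\text{ for all }w\in Q\}.
\]
We call $g$ Ekeland-finite if this set is finite for every $R\in\NN$ and every rational ball $Q$.
\end{definition}

These are the points of Ekeland's principle \cite{Eke}; they form the contact set studied in \cite{AbE}. If $\ell$ is $R$-Lipschitz on $Q$, every minimizer of $g+\ell$ over $Q$ with finite value belongs to $E_R(g,Q)$.

For a bounded set $F$ and an integer $k\ge0$, let $N_k(F)$ be the largest size of a subset of $F$ whose points are at mutual $\|\cdot\|_\infty$-distance at least $3\cdot2^{-k}$. This number is monotone and subadditive in $F$, and it increases to $\#F$ as $k\to\infty$. For proper lsc $f$, the mapping $u\mapsto E_R(f+u,Q)$ has closed graph in $C(\RR^n)\times Q$. Hence the conditions ``$E_R(f+u,Q)$ meets a given closed set'' and ``$N_k(E_R(f+u,Q))\ge m$'' define closed sets of $u$. In particular, the set of $u$ for which $f+u$ is Ekeland-finite is Borel.

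\begin{lemma}\label{l:norm}
Let $0<q\le\frac12$, $r_j=q^j$ and $\eta>0$. Suppose that continuous functions $u_j$, $j\ge1$, satisfy, for all $h$,
\[
|u_j|\le\eta\,\omega(r_j),\qquad
|\Delta_h^2u_j|\le\eta\,\omega(r_j)\min\Bigl\{\frac{\|h\|}{r_j},\frac{\|h\|^2}{q\,r_j^2}\Bigr\}.
\]
Then $\sum_ju_j$ converges uniformly and $\|\sum_ju_j\|_\omega\le C\eta$, with $C$ independent of $q$.
\end{lemma}
\begin{proof}
The bound $\omega(r_j)\le2^{-\alpha j}$ gives uniform convergence and controls the supremum. Let $r_{i+1}<\|h\|\le r_i$ with $i\ge0$. For $j>i$ we have
\[
|\Delta_h^2u_j|\le4\eta\,\omega(r_j)\le4\eta\,2^{-\alpha(j-i-1)}\omega(\|h\|).
\]
For $j\le i$ we have $\omega(r_j)\|h\|/r_j\le\omega(\|h\|)$, and so
$|\Delta_h^2u_j|\le\eta\min\{1,q^{i-j-1}\}\,\omega(\|h\|)$. Now sum over $j$.
\end{proof}

\section{A random perturbation that repairs every function}\label{s:conv}

Fix a smooth $\phi:\RR^n\to[0,1]$ that equals $1$ on $[0,1]^n$ and vanishes outside $(-1,2)^n$. For $k\ge1$ and $z\in\ZZ^n$ put
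\[
I_{k,z}:=2^{-k}(z+[0,1]^n),\qquad \phi_{k,z}(x):=\phi(2^kx-z).
\]
Given $\theta_k\in(0,1]$ with $\theta_k\to0$, and independent variables $\xi_{k,z}$ uniform on $[0,1]$, define
\begin{equation}\label{e:X}
X:=\sum_{k\ge1}\sum_{z\in\ZZ^n}\frac{\theta_k\,\xi_{k,z}}{1+2^{-k}\|z\|}\;\omega(2^{-k})\,\phi_{k,z}.
\end{equation}
By Lemma~\ref{l:norm} with $q=\frac12$, the linear map $(c_{k,z})\mapsto\sum c_{k,z}\omega(2^{-k})\phi_{k,z}$ is bounded from $\ell^\infty$ to $\Lambda^\omega$. Only finitely many of the weights $\theta_k/(1+2^{-k}\|z\|)$ exceed any given positive number. Thus $X$ is a compactly supported random element of $\Lambda^\omega$, and $\|X\|_\omega\le C\sup_k\theta_k$.

We start with a counting estimate valid for every gauge. The idea of varying one coefficient to bound the chance of a near tie comes from the isolation lemma \cite{MVV,BV}. Here we need a bound relative to the chance that one of the two competitors is present at all, because such a bound can be iterated over scales.

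\begin{theorem}\label{t:count}
Let $f$ be proper and lsc, let $Q$ be a closed ball and $R\ge0$, and put $E:=E_R(f+X,Q)$.
\begin{enumerate}[(a)]
\item\label{i:tie} If $I=I_{k,z}$ and $J=I_{k,z'}$ with $\|z-z'\|_\infty\ge2$, then
\[
\PP(E\text{ meets both }I\text{ and }J)\le\frac{C_QR\diam(I\cup J)}{\theta_k\,\omega(2^{-k})}\;\PP(E\text{ meets }I\cup J).
\]
\item\label{i:count} For every $k\ge1$,
\[
\EE N_k(E)\le C_Q\exp\Bigl(C_QR\sum_{j=1}^k\frac{\kappa(2^{-j})}{\theta_j}\Bigr).
\]
\end{enumerate}
The constants do not depend on $f$.
\end{theorem}
\begin{proof}
\ref{i:tie} We may assume that $I$ meets $Q$. Condition on all the variables except $\xi_{k,z}$. Then $f+X=g_t:=g+t\phi_{k,z}$, where $g$ is fixed and $t$ has density at most $C_Q/(\theta_k\omega(2^{-k}))$. Note that $\phi_{k,z}=1$ on $I$ and $\phi_{k,z}=0$ on $J$.

Suppose that for some $t\in\RR$ the set $E_R(g_t,Q)$ contains points $x\in I$ and $x'\in J$; otherwise there is nothing to prove. The minima $m_I$ and $m_J$ of $g$ over $I\cap Q$ and $J\cap Q$ are then finite. With $d=\diam(I\cup J)$ we have
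\[
m_I+t\le g_t(x)\le m_J+Rd,\qquad m_J\le g_t(x')\le m_I+t+Rd .
\]
So all such $t$ lie in one interval of length $2Rd$.

If $s\ge t$, then $g_s\ge g_t$ with equality at $x'$, so $x'\in E_R(g_s,Q)$. If $s\le t$, then $g_s\ge g_t-(t-s)$ with equality at $x$, so $x\in E_R(g_s,Q)$. Hence the conditional probability that $E$ meets $I\cup J$ is $1$. The inequality therefore holds conditionally, and we take expectations.

\ref{i:count} Write $N_k=N_k(E)$. Let $M_k$ count the cubes $I_{k,z}$ that meet $E$. Let $B_k$ count the ordered pairs $(z,z')$ with $2\le\|z-z'\|_\infty\le6$ for which $E$ meets both $I_{k,z}$ and $I_{k,z'}$.

Take a set realizing $N_k$, and delete each point $x$ that has another point $x'$ of the set with $\|x-x'\|_\infty<6\cdot2^{-k}$. At most $N_{k-1}$ points remain. A deleted point $x$ gives a pair $(\lfloor2^kx\rfloor,\lfloor2^kx'\rfloor)$ counted by $B_k$, and different points give different first entries. Thus
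\[
N_k\le N_{k-1}+B_k .
\]
By maximality, every point of $E$ is within $\|\cdot\|_\infty$-distance $6\cdot2^{-k}$ of a set realizing $N_{k-1}$, so $M_k\le CN_{k-1}$. Each $z$ occurs in at most $2\cdot13^n$ pairs, and summing \ref{i:tie} gives
\[
\EE B_k\le C_QR\,\frac{\kappa(2^{-k})}{\theta_k}\,\EE M_k .
\]
Therefore $\EE N_k\le\bigl(1+C_QR\,\kappa(2^{-k})/\theta_k\bigr)\EE N_{k-1}$. Since $N_0\le C_Q$, the result follows.
\end{proof}

The next lemma shows that a continuous Ekeland-finite function behaves, at a dense set of points, as the repaired example does at the origin; compare \cite[Theorem 4.1]{JW}.

\begin{lemma}\label{l:finite}
Let $g$ be proper, lsc, prox-bounded and Ekeland-finite.
\begin{enumerate}[(a)]
\item\label{i:pc} $P_\lambda g$ is piecewise constant for every $\lambda\in(0,\lambda_g)$.
\item\label{i:sharp} If $\hat\partial g(\bar x)\ne\varnothing$, then $(g(w)-g(\bar x))/\|w-\bar x\|\to+\infty$ as $w\to\bar x$. For all small $\lambda>0$ we have $P_\lambda g(y)=\{\bar x\}$ whenever $\|y-\bar x\|<\lambda$.
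\item\label{i:nowhere} If $g$ is finite and continuous, then its local minimizers are dense, $\partial g(x)=\RR^n$ for all $x$, and $g$ is not prox-regular at any point for any vector.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:pc} Let $U$ be bounded. By Fact~\ref{f:osc}, some rational ball $Q$ contains $U$ and $P_\lambda g(U)$. Then $P_\lambda g(U)\subseteq E_R(g,Q)$ for $R\ge\diam Q/\lambda$.

\ref{i:sharp} There are $R\ge1$ and a rational ball $Q$, with $\bar x$ in its interior, such that $\bar x\in E_R(g,Q)$. Suppose the limit fails. After enlarging $R$ we find $w^\nu\to\bar x$ in $Q\setminus\{\bar x\}$ with $g(w^\nu)\le g(\bar x)+R\|w^\nu-\bar x\|$. Let $x^\nu$ minimize $g+5R\|\cdot-w^\nu\|$ over $Q$. Then $x^\nu\in E_{5R}(g,Q)$ and
\[
g(\bar x)-R\|x^\nu-\bar x\|+5R\|x^\nu-w^\nu\|\le g(w^\nu)\le g(\bar x)+R\|w^\nu-\bar x\|.
\]
The triangle inequality gives $\|x^\nu-w^\nu\|\le\frac12\|w^\nu-\bar x\|$. So $x^\nu\to\bar x$ and $x^\nu\ne\bar x$, which contradicts the finiteness of $E_{5R}(g,Q)$.

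The limit and prox-boundedness provide $\rho>0$ such that $g(w)\ge g(\bar x)+\|w-\bar x\|-\frac\rho2\|w-\bar x\|^2$ for all $w$. For $\lambda<1/\rho$, $\|y-\bar x\|<\lambda$ and $w\ne\bar x$, it follows that
\[
g(w)+\frac{\|w-y\|^2}{2\lambda}-g(\bar x)-\frac{\|\bar x-y\|^2}{2\lambda}\ge\Bigl(1-\frac{\|y-\bar x\|}\lambda\Bigr)\|w-\bar x\|>0 .
\]

\ref{i:nowhere} The points where $\hat\partial g\neq\varnothing$ are dense \cite[Corollary 8.10]{RW}. By \ref{i:sharp}, they are local minimizers at which $\hat\partial g=\RR^n$. Continuity gives $\partial g\equiv\RR^n$. If $g$ were prox-regular at $\bar x$ for $\bar v$, the defining inequality would hold with $v=\bar v$ for all $x$ and $w$ in a small rational ball $Q$. Then $E_R(g,Q)=Q$ for large $R$, a contradiction.
\end{proof}

\begin{theorem}\label{t:conv}
Suppose $\int_0^1dr/\omega(r)<\infty$, and let $\varepsilon>0$. There is a compactly supported random element $X$ of $\Lambda^\omega$, with $\|X\|_\omega\le\varepsilon$, such that the following hold for every proper, lsc, prox-bounded $f:\RR^n\to\overline\RR$.
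\begin{enumerate}[(a)]
\item\label{i:all} Almost surely, $f+X$ is Ekeland-finite, and $P_\lambda(f+X)$ is piecewise constant for all $\lambda\in(0,\lambda_f)$.
\item\label{i:point} For each $\bar x\in\RR^n$ and $\lambda\in(0,\lambda_f)$, almost surely $P_\lambda(f+X)$ is single-valued and constant near $\bar x$.
\end{enumerate}
Consequently, almost every function in $\Lambda^\omega$ has piecewise constant proximal mappings, satisfies the conclusions of Fact~\ref{f:rw} at all of its densely many local minimizers, and is nowhere prox-regular. The same holds in $C_b(\RR^n)$.
\end{theorem}
\begin{proof}
By \eqref{e:sum} we can choose $\theta_k\to0$ with $\sum_k\kappa(2^{-k})/\theta_k<\infty$. After multiplying the $\theta_k$ by a small constant, the series \eqref{e:X} satisfies $\|X\|_\omega\le\varepsilon$. Theorem~\ref{t:count}\ref{i:count} and monotone convergence give $\EE\,\#E_R(f+X,Q)<\infty$ for all $R$ and $Q$. Together with Lemma~\ref{l:finite}\ref{i:pc}, this proves \ref{i:all}.

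For \ref{i:point}, put $\tilde f=f+\frac1{2\lambda}\|\cdot-\bar x\|^2$. Two distinct points of $P_\lambda(f+X)(\bar x)$ would lie in $E_0(\tilde f+X,Q)$ for some rational ball $Q$, and in cubes $I_{k,z}$, $I_{k,z'}$ with $\|z-z'\|_\infty\ge2$. Each of these countably many events is null by Theorem~\ref{t:count}\ref{i:tie}. So the mapping is almost surely single-valued at $\bar x$, and hence constant nearby.

The last assertions follow from \ref{i:all} and Lemma~\ref{l:finite}, since $X$ is also compactly supported in $C_b(\RR^n)$.
\end{proof}

\section{Osgood's condition makes multivaluedness typical}\label{s:div}

Suppose that a proximal mapping is single-valued on a ball. Then either its range contains a nontrivial connected set, or it is constant on the ball. We exclude these possibilities in turn. The first is excluded by gaps in the range, as in \cite[Section 3]{JW}.

For $g\in C(\RR^n)$ and an integer $m\ge1$, let $Q_m$ be the closed ball of radius $m$ about $0$. Let $K_m(g)$ be the set of points that minimize $g+b\|\cdot\|^2-\langle v,\cdot\rangle$ over $Q_m$ for some $(b,v)\in[0,m]\times Q_m$. The mapping $K_m$ has closed graph, so $N_k(K_m(g))$ is a Borel function of $g$.

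\begin{lemma}\label{l:thin}
Let $X$ be given by \eqref{e:X} with $\theta_k=1/k$. For every $u\in C(\RR^n)$ and every $m$, almost surely $2^{-k}N_k(K_m(u+X))\to0$.
\end{lemma}
\begin{proof}
Fix $k\ge1$ and put $R=k^{-2}$. A net in $[0,m]\times Q_m$ yields at most $C_mR^{-n-1}$ quadratics $\ell_j$ such that each function $b\|\cdot\|^2-\langle v,\cdot\rangle$ differs from some $\ell_j$ by an $R$-Lipschitz function on $Q_m$. Hence
\[
K_m(u+X)\subseteq\bigcup_jE_R(u+\ell_j+X,Q_m).
\]
Since $R\sum_{i\le k}\kappa(2^{-i})/\theta_i\le1$, Theorem~\ref{t:count}\ref{i:count} gives $\EE N_k(K_m(u+X))\le C_mk^{2n+2}$. Thus $\sum_k2^{-k}N_k(K_m(u+X))$ has finite expectation.
\end{proof}

The second possibility produces a sharp minimum. To destroy it we must overcome a function of large norm with a perturbation of small norm, which ordinary bumps cannot do. We use instead a linear function cut off logarithmically slowly. The mechanism is the classical one that puts $x\log|x|$ in the Zygmund class.

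\begin{lemma}\label{l:atom}
For each $\eta\in(0,1)$ there are $0<\sigma<s<1$ and a smooth function $\psi$ on $\RR^n$ such that
\begin{enumerate}[(i)]
\item\label{i:supp} $\psi(x)=0$ unless $2\sigma<\|x\|<1$;
\item\label{i:big} $\psi(x)\ge s/2$ if $\|x-se_1\|\le\sigma$, where $e_1=(1,0,\dots,0)$;
\item\label{i:small} $|\psi|\le\eta$, and $|\Delta^2_h\psi|\le\eta\|h\|$ for all $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-3,-2]$ and vanishes outside $(-4,-1)$. For $m\ge2$ put
\[
\psi(x)=x_1\,\chi\bigl(m^{-1}\log\|x\|\bigr),\quad\psi(0)=0,\qquad s=e^{-5m/2},\quad\sigma=\tfrac12e^{-4m}.
\]
Then \ref{i:supp} holds and $|\psi|\le e^{-m}$. Since $\sigma\le s/2$ and $[s/2,3s/2]\subseteq[e^{-3m},e^{-2m}]$, we have $\psi(x)=x_1\ge s/2$ on the ball in \ref{i:big}.

Differentiation gives $\|\nabla^2\psi(x)\|\le C/(m\|x\|)$. Hence $|\Delta_h^2\psi(x)|\le C\|h\|/m$ when $\|x\|\ge2\|h\|$. Otherwise the points $w=x,\,x\pm h$ satisfy $\|w\|\le3\|h\|$, and
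\[
\bigl|\psi(w)-w_1\chi\bigl(m^{-1}\log(3\|h\|)\bigr)\bigr|\le\frac Cm\|w\|\log\frac{3\|h\|}{\|w\|}\le\frac{3C}m\|h\| .
\]
The subtracted function is linear in $w$, so again $|\Delta^2_h\psi(x)|\le C\|h\|/m$. Taking $m$ large proves \ref{i:small}.
\end{proof}

For a closed ball $Q$, let $Q'$ be the concentric ball of half the radius. For $v\in\RR^n$ and $\delta>0$, let $\mathcal S(Q,v,\delta)$ be the closed set of those $g\in C(\RR^n)$ for which some $x\in Q'$ satisfies
\begin{equation}\label{e:sharp}
g(w)\ge g(x)+\langle v,w-x\rangle+2\delta\|w-x\|\qquad\text{for all }w\in Q .
\end{equation}
The next proof is a local modification argument of the kind used in percolation theory. A sharp minimum can be turned into a near tie at distance about $r$, at a cost in probability of order $\kappa(r)$. Different scales give disjoint events, and the numbers $\kappa(r)$ have infinite sum over the scales.

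\begin{lemma}\label{l:blunt}
Suppose $\int_0^1dr/\omega(r)=\infty$. Let $\mathcal S=\mathcal S(Q,v,\delta)$, $M>0$ and $\varepsilon\in(0,1)$. There is a compactly supported random element $Y$ of $\Lambda^\omega$, with $\|Y\|_\omega\le\varepsilon$, such that $\PP(u+Y\in\mathcal S)\le\varepsilon$ for every $u\in C(\RR^n)$ satisfying
\begin{equation}\label{e:upper}
\Delta_h^2u(x)\le M\omega(\|h\|)\qquad(x\in Q,\ 0<\|h\|\le1).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Put $T=4(M+1)$. We choose parameters $\eta,q,\gamma,N$ in this order, none depending on $u$. Given $\eta$, take $\psi,s,\sigma$ from Lemma~\ref{l:atom}. Let $q$ be the reciprocal of an integer, so small that
\[
q<\sigma/2,\qquad q\sup\|\nabla^2\psi\|\le\eta,\qquad 8q\le\diam Q .
\]
Write $r_i=q^i$ and $\kappa_i=\kappa(r_i)$. A cell of level $i$ is a cube $r_i(z+[0,1)^n)$, $z\in\ZZ^n$, that meets $Q'$. Each cell lies in exactly one cell of each lower level.

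To each cell $J$ of level $1,\dots,N$ attach a point $p_J$, uniform in $J$, and a number $t_J$. With probability $1-\gamma$ the number $t_J$ is $0$, and with probability $\gamma$ it is uniform in $[0,T]$. All these variables are independent. Set
\[
Y(x):=-\sum_{i=1}^N\ \sum_{J\text{ of level }i}t_J\,\omega(r_i)\,\psi\Bigl(\frac{x-p_J}{r_i}\Bigr).
\]
At any point, at most $3^n$ terms of each level are nonzero. So Lemma~\ref{l:norm} applies with $3^{n+1}T\eta$ in place of $\eta$, and $\|Y\|_\omega\le CT\eta$. We fix $\eta$ so that this is at most $\varepsilon$. As an element of $\Lambda^\omega$, the function $Y$ depends continuously on finitely many bounded parameters, so it is compactly supported.

\emph{Step 2: every point has many vacant cells.} Call $J$ vacant if $t_J=0$. Let $\Omega$ be the event that, for all $x\in Q'$ and $l\le N$, at least half of the cells of levels $1,\dots,l$ containing $x$ are vacant. There are at most $C_Qq^{-nl}$ cells of level $l$, so
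\[
1-\PP(\Omega)\le\sum_{l\ge1}C_Qq^{-nl}\,2^l\gamma^{l/2}.
\]
Fix $\gamma>0$ so that this is at most $\varepsilon/2$.

Call level $i$ good if $\kappa_{i+1}\ge\kappa_i/2$. The other levels satisfy $\kappa_i\le2(\kappa_i-\kappa_{i+1})$, so their $\kappa_i$ add up to at most $2$. For $x\in Q'$, let $V(x)$ be the sum of $\kappa_i$ over the good levels $i\le N$ at which the cell containing $x$ is vacant. Since $\kappa_i$ is nonincreasing, summation by parts shows that on $\Omega$
\begin{equation}\label{e:vacant}
V(x)\ge H_N:=\frac12\sum_{i=1}^N\kappa_i-2\qquad\text{for all }x\in Q'.
\end{equation}
By \eqref{e:sum}, $H_N\to\infty$.

\emph{Step 3: disjoint events.} Let $u$ satisfy \eqref{e:upper}, and put $G=u+Y-\langle v,\cdot\rangle$. When $G$ has a unique minimizer $x^*$ over $Q$, define
\[
D(G):=\max\{\|w-x^*\|\mid w\in Q,\ G(w)\le G(x^*)+\delta\|w-x^*\|\}.
\]
The functions with a unique minimizer form a Borel set, on which $x^*$ is continuous and $D$ is upper semicontinuous. For a cell $J$ of level $i$ consider the events
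\begin{align*}
A_J&:=\{G\text{ has a unique minimizer }x^*,\ x^*\in J,\ \sigma r_i\le D(G)\le2r_i\},\\
S_J&:=\{u+Y\in\mathcal S,\ x^*\in J,\ t_J=0\}.
\end{align*}
Here $x^*$ is defined whenever $u+Y\in\mathcal S$: it is the point $x$ in \eqref{e:sharp}. Because $2r_{i+1}<\sigma r_i$, the events $A_J$ are pairwise disjoint.

\emph{Step 4: creating a near tie.} We claim that for each cell $J$ of good level $i$,
\begin{equation}\label{e:transport}
\PP(A_J)\ge c\,\kappa_i\,\PP(S_J),\qquad c:=\frac{\gamma\delta\sigma}{T}\Bigl(\frac\sigma{\sqrt n}\Bigr)^n .
\end{equation}
Condition on all the variables except $(t_J,p_J)$, write $r=r_i$, and let $G_0$ be the function $G$ for $t_J=0$. We may assume that $S_J$ has positive conditional probability. Then some $x^*\in J\cap Q'$ satisfies
\begin{equation}\label{e:G0}
G_0(w)-G_0(x^*)\ge2\delta\|w-x^*\|\qquad(w\in Q).
\end{equation}
With probability at least $(\sigma/\sqrt n)^n$ we have $\|p_J-x^*\|\le\sigma r$. Fix such a point $p_J$, and put
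\[
\Psi=\omega(r)\,\psi\bigl((\cdot-p_J)/r\bigr),\qquad G_t=G_0-t\Psi .
\]
Then $|\Psi|\le\omega(r)$, and $\Psi$ vanishes outside the shell $\Sigma=\{w\mid\sigma r\le\|w-x^*\|\le2r\}\subseteq Q$.

At $w_0=x^*+sre_1$ we have $\Psi(w_0)\ge s\omega(r)/2$. Since $s\ge q$ and level $i$ is good, $\kappa(sr)\ge\kappa(r)/2$, that is, $\omega(sr)\le2s\omega(r)$. Using $G_0(x^*-sre_1)\ge G_0(x^*)$, we obtain
\[
G_0(w_0)-G_0(x^*)\le\Delta^2_{sre_1}G_0(x^*)\le(M+1)\omega(sr)\le T\,\Psi(w_0).
\]
Define $t^*$ by
\[
\frac1{t^*}=\max_{w\in\Sigma}\frac{\Psi(w)}{G_0(w)-G_0(x^*)},
\]
and let $w^*$ attain the maximum. The estimate at $w_0$ gives $t^*\le T$, and \eqref{e:G0} gives $t^*\ge2\delta\sigma\kappa_i$. So the interval $(t^*-\delta\sigma\kappa_i,\,t^*)$ lies in $(0,T)$.

Let $t$ belong to this interval. As $0<t<t^*$, the point $x^*$ is still the unique minimizer of $G_t$ over $Q$. Moreover,
\[
G_t(w^*)-G_t(x^*)=(t^*-t)\Psi(w^*)\le\delta\sigma r\le\delta\|w^*-x^*\|,
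\]
so $D(G_t)\ge\sigma r$. Outside $\Sigma$ we have $G_t=G_0$, so \eqref{e:G0} gives $D(G_t)\le2r$. Thus $A_J$ occurs whenever $t_J$ falls in the interval, which has probability $\gamma\delta\sigma\kappa_i/T$. This proves \eqref{e:transport}.

\emph{Step 5: conclusion.} Sum \eqref{e:transport} over the cells of good levels. Disjointness and \eqref{e:vacant} give
\[
1\ge c\,\EE\bigl[\mathbf 1_{\{u+Y\in\mathcal S\}}V(x^*)\bigr]\ge c\,H_N\,\PP\bigl(\{u+Y\in\mathcal S\}\cap\Omega\bigr).
\]
Since $c$ does not depend on $N$, we can choose $N$ with $cH_N\ge2/\varepsilon$. Then $\PP(u+Y\in\mathcal S)\le\varepsilon$.
\end{proof}

Let $\mathcal U^\omega$ be the set of $u\in C(\RR^n)$ that satisfy \eqref{e:upper} on every closed ball $Q$, with $M$ depending on $u$ and $Q$. It is closed under addition, and it contains $\Lambda^\omega$ and all locally Lipschitz functions.

\begin{theorem}\label{t:div}
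Suppose $\int_0^1dr/\omega(r)=\infty$. There are a Borel set $\mathcal G\subseteq C(\RR^n)$ and a compactly supported random element $Z$ of $\Lambda^\omega$ such that:
\begin{enumerate}[(a)]
\item\label{i:full} $\PP(u+Z\in\mathcal G)=1$ for every $u\in\mathcal U^\omega$;
\item\label{i:dense} if $g\in\mathcal G$ is prox-bounded and $0<\lambda<\lambda_g$, then $P_\lambda g$ is multivalued on a dense subset of $\RR^n$.
\end{enumerate}
Consequently, for almost every $f\in\Lambda^\omega$, all the mappings $P_\lambda f$, $\lambda>0$, are multivalued on dense sets.
\end{theorem}
\begin{proof}
List the sets $\mathcal S(Q,v,\delta)$ with $Q,v,\delta$ rational as $\mathcal S_1,\mathcal S_2,\dots$, with each triple appearing infinitely often. Let $\mathcal G$ consist of the functions $g$ such that, for every $m$,
\[
g\notin\mathcal S_m\qquad\text{and}\qquad\lim_{k\to\infty}2^{-k}N_k(K_m(g))=0 .
\]
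Let $Y_m$ be given by Lemma~\ref{l:blunt} for $\mathcal S_m$, $M=m$ and $\varepsilon=2^{-m}$, and let $X$ be as in Lemma~\ref{l:thin}. Take all of these independent and put $Z=X+\sum_mY_m$. The norms are uniformly summable, so $Z$ takes its values in a continuous image of a product of compact sets.

\ref{i:full} Fix $u\in\mathcal U^\omega$ and a rational triple $(Q,v,\delta)$. The norms $\|Z-Y_m\|_\omega$ have a deterministic bound independent of $m$. So for large $m$, the function $u+Z-Y_m$ satisfies \eqref{e:upper} on $Q$ with $M=m$, and it is independent of $Y_m$. Conditioning on it gives $\PP(u+Z\in\mathcal S(Q,v,\delta))\le2^{-m}$ for infinitely many $m$. This probability is therefore $0$. The condition on $K_m$ follows from Lemma~\ref{l:thin} after conditioning on $\sum_jY_j$.

\ref{i:dense} Suppose that $P_\lambda g$ is single-valued on an open ball $U$. By Fact~\ref{f:osc} it is continuous there, and $F=P_\lambda g(U)$ is bounded and connected. Also $F\subseteq K_m(g)$ for large $m$. If two points of $F$ differed by $d>0$ in some coordinate, that coordinate would fill an interval of length $d$ on $F$. This would give $N_k(F)\ge2^kd/3$ for all $k$, which is impossible for $g\in\mathcal G$. Hence $F=\{x\}$ for some $x$, and
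\[
g(w)\ge g(x)+\Bigl\langle\frac{y-x}\lambda,w-x\Bigr\rangle-\frac{\|w-x\|^2}{2\lambda}\qquad(y\in U,\ w\in\RR^n).
\]
Choose rational $v$ and $\delta>0$ such that $(U-x)/\lambda$ contains the closed ball of radius $3\delta$ about $v$. Maximizing over this ball gives
\[
g(w)\ge g(x)+\langle v,w-x\rangle+3\delta\|w-x\|-\frac{\|w-x\|^2}{2\lambda}.
\]
So \eqref{e:sharp} holds on any rational ball $Q$ with $x\in Q'$ and $\diam Q\le2\lambda\delta$. This contradicts $g\in\mathcal G$.
\end{proof}

\begin{corollary}\label{c:norepair}
Suppose $\int_0^1dr/\omega(r)=\infty$. Let $W$ be any random element of $C(\RR^n)$ whose values are prox-bounded and lie in $\mathcal U^\omega$. Then there is $f\in\Lambda^\omega$ such that, almost surely, $P_\lambda(f+W)$ is multivalued on a dense set for every $\lambda\in(0,\lambda_W)$.
\end{corollary}
\begin{proof}
Take $Z$ from Theorem~\ref{t:div}, independent of $W$. Then $\PP(W+Z\in\mathcal G)=1$. By Fubini's theorem, some value $f$ of $Z$ satisfies $\PP(f+W\in\mathcal G)=1$.
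\end{proof}

Theorem~\ref{t:conv} and Corollary~\ref{c:norepair} answer our question: a blind repair exists in $\Lambda^\omega$ exactly when $\int_0^1dr/\omega(r)<\infty$. We finish by locating this threshold on a concrete scale.

\begin{example}
Let $\omega_0(r)=r$ and
\[
\omega_\beta(r)=r\Bigl(1+\frac1{2\beta}\log\frac1r\Bigr)^\beta\qquad(\beta>0).
\]
These are gauges, with $\alpha=\frac12$, and the integral converges exactly when $\beta>1$.
\begin{enumerate}[(a)]
\item If $\beta>1$, almost every function in $\Lambda^{\omega_\beta}$ behaves like the example of Jasper and Wang at each local minimizer. The same is true in every H\"older space of order less than one. For $n=1$, adding the perturbation of Theorem~\ref{t:conv} to the function \eqref{e:f0} gives, almost surely, a nowhere prox-regular function whose proximal mapping for a prescribed $\lambda$ is constant near $0$.
\item If $0\le\beta\le1$, almost every function in $\Lambda^{\omega_\beta}$ has, at every point, the defect that Jasper and Wang found in \eqref{e:f0} at the origin. This includes the Zygmund space.
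\item The class $\mathcal U^{\omega_1}$ contains all finite convex functions, all locally Lipschitz functions, and all functions with modulus of continuity $O(r\log(1/r))$. None of these classes contains a blind repair.
\end{enumerate}
The threshold is exact for second differences. We have not determined the exact threshold for the ordinary modulus of continuity; by (a) and (c), it lies between the log-Lipschitz and H\"older classes.
\end{example}

\end{document}
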